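# Steepest descent method on a Riemannian manifold: beyond the convex and Łojasiewicz cases

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the equation

$$\dot x(t)+\operatorname{grad}\phi(x(t))=0$$

on a complete finite-dimensional Riemannian manifold, for a function $\phi$ that is bounded from below and has a locally Lipschitz gradient. We prove that a trajectory with a cluster point $y$ has finite length and converges, provided the gradient inequality of convex functions holds near $y$ up to an error of Łojasiewicz type. This assumption follows from convexity and also from the Kurdyka–Łojasiewicz inequality, and it holds for some functions with neither property. For $\phi$ of class $C^2$, it holds whenever the number of negative eigenvalues of the Hessian is constant near $y$. We deduce that confining these eigenvalues near $y$, together with the nonnegative ones, to a set $\Omega\subset\mathbb R$ forces convergence if and only if $\Omega$ is not a neighborhood of $0$.

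**Keywords:** Riemannian manifold, steepest descent, finite length, convexity, Łojasiewicz inequality, Morse index

**AMS Subject Classification:** 34C40, 37N40, 53B20, 90C26

## 1 Introduction

Throughout, $(M,\langle.,.\rangle)$ is a smooth connected Riemannian manifold of finite dimension $n$, with length $\ell$ and distance $\rho$. Given $\phi:M\to\mathbb R$, we put

$$g(x)=|\operatorname{grad}\phi(x)|_x .$$

For nearby points $p,q$, the vector $\exp_p^{-1}q$ is the initial velocity of the minimizing geodesic $[0,1]\to M$ from $p$ to $q$. In a chart, $u\cdot v$, $\|u\|$, $\nabla$ and $\nabla^2$ refer to the Euclidean structure. Our subject is the steepest descent equation

$$\dot x(t)+\operatorname{grad}\phi(x(t))=0, \tag{1}$$

with the standing assumptions of Munier [15]:

$$(\mathbf H_1)\quad\begin{cases}(M,\rho)\text{ is complete},\\ \phi\text{ is }C^1\text{ and }\operatorname{grad}\phi\text{ is locally Lipschitz},\\ \inf_M\phi>-\infty .\end{cases}$$

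These assumptions do not make bounded trajectories converge [16]. Two kinds of additional hypotheses are classical.

The first is convexity. Extending the Hilbert space result of Bruck [3], Munier [15, Theorem 4] proved that if $\phi$ is convex and has a minimizer, then every trajectory converges to a minimizer. These trajectories are now known to have finite length. This is even true of bounded trajectories of quasiconvex functions, because they are self-contracted: the distance to any later point of the curve is nonincreasing. See Manselli and Pucci [14] and [4] for $\mathbb R^n$, and Daniilidis, Deville, Durand-Cartagena and Rifford [6] for manifolds. Other spaces and relaxed forms of self-contractedness are treated in [5, 7, 11, 19].

The second is the following inequality.

**Definition 1** *The function $\phi$ satisfies the* Kurdyka–Łojasiewicz (KŁ) inequality *at $y$ if there are $a>0$ and a continuous concave $\psi:[0,a]\to\mathbb R$, of class $C^1$ on $(0,a)$ with $\psi'>0$, such that*

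$$\psi'(\phi(p)-\phi(y))\,g(p)\ge1$$

*for all $p$ near $y$ with $0<\phi(p)-\phi(y)<a$.*

It holds for analytic and for definable functions, and it gives finite length to the trajectories that cluster at $y$ (Łojasiewicz [13], Kurdyka [10]; see [1] for discrete schemes). It can fail for convex functions [2]. Apart from these two theories, convergence is known when the Hessian at a cluster point has a kernel of dimension at most one (Hale and Raugel [8]).

We prove finite length under one local inequality, called Ł-convexity, which is required at a single cluster point (Theorem 1). This contains Munier's theorem, the finite length of convex trajectories, and the theorem of Łojasiewicz and Kurdyka. Theorem 2 is a discrete version, for bounded steps with sufficient decrease.

The main application concerns $C^2$ functions. Convexity means that the index of the Hessian, that is, its number of negative eigenvalues, is identically zero. We show that it suffices for the index to be *constant* near a cluster point, with no restriction on the kernel (Theorem 3). Theorem 4 determines the sets $\Omega\subset\mathbb R$ for which convergence follows from the Hessian having its spectrum in $\Omega$ near a cluster point. Outside the known cases recalled above, these four theorems are new to our knowledge. They do not contain the results for general quasiconvex functions, nor that of [8].

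## 2 First results

Under $(\mathbf H_1)$, equation (1) has a unique solution on $[0,+\infty)$ for each starting point [15, Theorem 1], and

$$\frac{d}{dt}\phi(x(t))=-g(x(t))^2 .$$

By uniqueness, $g$ does not vanish along a nonconstant solution. A *cluster point* is the limit of a sequence $x(t_j)$ with $t_j\to+\infty$.

**Lemma 1** *Assume $(\mathbf H_1)$. If $y$ is a cluster point of a solution $x(.)$, then $\phi(x(t))$ decreases to $\phi(y)$, and $g(y)=0$.*

**Proof:** The first claim follows from monotonicity. If $g(y)>0$, the solution issued from $y$ has a value smaller than $\phi(y)$ at time 1. Continuous dependence then gives $\phi(x(t_j+1))<\phi(y)$ for large $j$, a contradiction. □

The next lemma bounds the length of a sequence that is self-contracted up to additive errors. It can be deduced from the theorem of Stepanov and Teplitskaya [19] for the norm $\|p\|+|s|$ on $\mathbb R^n\times\mathbb R$. We give a direct proof, using the cone and width arguments of [14, 4, 5].

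**Lemma 2** *There is a constant $C_n\ge1$ with the following property. If $p_0,\dots,p_N\in\mathbb R^n$ and $b_0,\dots,b_{N-1}\ge0$ satisfy*

$$\|p_{i+1}-p_k\|\le\|p_i-p_k\|+b_i\qquad(0\le i<k\le N), \tag{2}$$

*then*

$$\sum_{i<N}\|p_{i+1}-p_i\|\le C_n\Big(\|p_N-p_0\|+\sum_{i<N}b_i\Big).$$

**Proof:** Put $L=2(n+2)$ and $P_i=(p_i,\,L(b_0+\dots+b_{i-1}))\in\mathbb R^{n+1}$. Let $i<j\le k$ and $e=b_i+\dots+b_{j-1}$. Summing (2) gives $\|p_j-p_k\|\le\|p_i-p_k\|+e$. Therefore

$$(p_j-p_i)\cdot(p_k-p_i)\ge-e\|p_k-p_i\|-\tfrac12e^2,\qquad \|p_j-p_i\|\le2\|p_k-p_i\|+e .$$

The last coordinate of $P_j-P_i$ is $Le$, and that of $P_k-P_i$ is at least $Le$. It follows that

$$(P_j-P_i)\cdot(P_k-P_i)\ge-\tfrac1L\|P_j-P_i\|\,\|P_k-P_i\|,\qquad\|P_j-P_i\|\le4\|P_k-P_i\|. \tag{3}$$

Let $\mathcal N$ be a finite $\frac1{2\sqrt L}$-net of the unit sphere of $\mathbb R^{n+1}$. Fix $i$ with $P_{i+1}\ne P_i$. By (3), the unit vectors $u_k=(P_k-P_i)/\|P_k-P_i\|$, $k>i$, are well defined, and their mutual scalar products are at least $-1/L$.

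Let $z$ be the point of least norm in their convex hull. By Carathéodory's theorem it is a convex combination of at most $n+2$ of them, so

$$\|z\|^2\ge\frac1{n+2}-\frac1L=\frac1L .$$

Moreover $z\cdot u_k\ge\|z\|^2$ for all $k>i$. If $\xi\in\mathcal N$ is nearest to $z/\|z\|$, we obtain

$$\xi\cdot(P_k-P_i)\ge\frac{\|P_k-P_i\|}{2\sqrt L}\ge\frac{\|P_{i+1}-P_i\|}{8\sqrt L}\qquad(k>i). \tag{4}$$

Set $m_i=\sum_{\xi\in\mathcal N}\min_{k\ge i}\xi\cdot P_k$. Each term is nondecreasing in $i$, so (4) gives $m_{i+1}-m_i\ge\|P_{i+1}-P_i\|/(8\sqrt L)$ for every $i$. On the other hand, by (3),

$$m_N-m_0\le|\mathcal N|\max_k\|P_N-P_k\|\le5|\mathcal N|\,\|P_N-P_0\| .$$

The lemma follows with $C_n=40L^{3/2}|\mathcal N|$. □

## 3 Ł-convex case

We call *gauge* a nondecreasing function $\omega:[0,+\infty)\to[0,+\infty)$ such that

$$\int_0^1\frac{\omega(s)}{s^2}\,ds<+\infty. \tag{5}$$

Examples are $\omega=0$ and $\omega(s)=Cs^{1+\alpha}$ with $\alpha>0$. We write $[a]^+=\max(a,0)$.

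**Definition 2** *The function $\phi$ is* Ł-convex *at a critical point $y$ if there are a constant $A\ge1$ and a gauge $\omega$ with the following property. For every $\varepsilon>0$, there is a neighborhood $U$ of $y$ such that*

$$\phi(p)-\phi(q)\le\omega(g(p))+A\Big[-\langle\operatorname{grad}\phi(p),\exp_p^{-1}q\rangle_p+\varepsilon\,g(p)\,\rho(p,q)\Big]^+ \tag{6}$$

*for all $p,q\in U$ with $\phi(q)\ge\phi(y)$ and $g(q)\le g(p)$.*

Convex functions need only the second term on the right of (6), and KŁ functions need only the first.

**Proposition 1** *Each of the following conditions implies that $\phi$ is Ł-convex at the critical point $y$.*

*(i) $\phi$ is convex near $y$.*

*(ii) $\phi$ satisfies the KŁ inequality at $y$.*

*(iii) In some smooth chart, there are $C,\alpha>0$ such that for all $p,q$ near $y$*

$$\phi(q)\ge\phi(p)+\nabla\phi(p)\cdot(q-p)-C\|\nabla\phi(p)\|\,\|q-p\|^2-C\big(\|\nabla\phi(p)\|+\|\nabla\phi(q)\|\big)^{1+\alpha}. \tag{7}$$

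*In case (iii) the gauge can be taken to be a multiple of $s^{1+\alpha}$.*

**Proof:** (i) The gradient inequality for convex functions gives (6) with $\omega=0$ and $A=1$.

(ii) Let $\omega(s)$ be the measure of $\{t\in(0,a):s\psi'(t)\ge1\}$. By Fubini's theorem, $\int_0^\infty\omega(s)s^{-2}ds=\psi(a)-\psi(0)$, so $\omega$ is a gauge. Since $\psi'$ is nonincreasing, the KŁ inequality gives $\phi(p)-\phi(y)\le\omega(g(p))$ near $y$. This implies (6), because $\phi(q)\ge\phi(y)$.

(iii) In the chart, $\exp_p^{-1}q=q-p+O(\|q-p\|^2)$. Also, $\|\nabla\phi\|$ is comparable to $g$, and $\|q-p\|$ is comparable to $\rho(p,q)$. When $g(q)\le g(p)$, inequality (7) therefore yields

$$\phi(p)-\phi(q)\le C'g(p)^{1+\alpha}-\langle\operatorname{grad}\phi(p),\exp_p^{-1}q\rangle_p+C'g(p)\rho(p,q)^2 .$$

It remains to take $U$ of diameter at most $\varepsilon/C'$. □

Until the end of the proof of Theorem 2 we use normal coordinates centered at $y$. Thus $y=0$ and $\|x\|=\rho(x,y)$. When $g(p)>0$, let $\nu(p)$ be the vector of Euclidean norm 1 in the direction of $-\operatorname{grad}\phi(p)$. The main estimate concerns finite chains of descent steps.

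**Proposition 2** *Assume $(\mathbf H_1)$, let $\phi$ be Ł-convex at $y$ with gauge $\omega$, and let $c\in(0,1]$ and $H>0$. There are $\varepsilon,C>0$ and a ball $B$ centered at $y$ with the following property. Let $x_0,\dots,x_K\in B$ with $\phi(x_K)\ge\phi(y)$, and write $g_k=g(x_k)$ and $\delta_k=\|x_{k+1}-x_k\|$. If for all $k<K$*

$$0<\delta_k\le Hg_k,\qquad\phi(x_k)-\phi(x_{k+1})\ge c\,g_k\delta_k,\qquad\|x_{k+1}-x_k-\delta_k\nu(x_k)\|\le\varepsilon\delta_k, \tag{8}$$

*then*

$$\sum_{k<K}\delta_k\le\Theta(\|x_0\|),\qquad\text{where}\quad\Theta(r)=Cr+C\int_0^{Cr}\frac{\omega(s)}{s^2}\,ds .$$

**Proof:** Take $\varepsilon=c/(20AC_n)$. The matrix of the metric tends to the identity at $y$. Hence, as $p,q\to y$ with $g(p)>0$,

$$-\langle\operatorname{grad}\phi(p),\exp_p^{-1}q\rangle_p=g(p)\big(\nu(p)\cdot(q-p)+o(\|q-p\|)\big).$$

Applying Definition 2 with $\varepsilon/4$, we find a ball $B$ on which

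$$\phi(p)-\phi(q)\le\omega(g(p))+Ag(p)\big[\nu(p)\cdot(q-p)+\varepsilon\|q-p\|\big]^+ \tag{9}$$

whenever $g(p)>0$, $g(q)\le g(p)$ and $\phi(q)\ge\phi(y)$. By $(\mathbf H_1)$ we may also assume that $g(x)\le\Lambda\|x\|$ on $B$ for some constant $\Lambda$. Let $K\ge1$.

*Step 1: cutting the chain each time the gradient is halved.* Put $k_0=0$. Given $k_i<K$, let $k_{i+1}$ be the first index $k$ with $k_i<k<K$ and $g_k\le g_{k_i}/2$. If there is none, put $k_{i+1}=K$ and $N=i+1$, and stop. Define

$$p_i=x_{k_i}\quad(i<N),\qquad p_N=y .$$

For $i<N$ let

$$\sigma_i=g(p_i),\qquad d_i=\|p_{i+1}-p_i\|,\qquad I_i=\{k_i,\dots,k_{i+1}-1\}.$$

If $k\in I_i$ and $j>i$, then

$$g(p_j)\le\sigma_i/2<g_k,\qquad\phi(y)\le\phi(p_j)\le\phi(p_{i+1})\le\phi(x_{k_{i+1}}). \tag{10}$$

In particular (9) applies to the pair $(x_k,p_j)$. Introduce the gauge $\tilde\omega(s)=\omega(s)+AHs^2$ and the numbers

$$e_i=\frac{\tilde\omega(\sigma_i/\varepsilon)}{c\,\sigma_i},\qquad D_i=\frac{2A}{c}\,d_i+e_i .$$

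By (8), and by (9) for the pair $(p_i,p_{i+1})$,

$$c\sum_{k\in I_i}g_k\delta_k\le\phi(p_i)-\phi(p_{i+1})\le\omega(\sigma_i)+2A\sigma_id_i .$$

Together with (10), this gives

$$\sum_{k\in I_i}g_k\delta_k\le\sigma_iD_i,\qquad\sum_{k\in I_i}\delta_k\le2D_i. \tag{11}$$

*Step 2: the points $p_i$ satisfy (2) with $b_i=5\varepsilon D_i+2e_i$.* This is trivial for $i=N-1$. Let $i<N-1$, so that the steps indexed by $I_i$ lead from $p_i$ to $p_{i+1}$. Fix $j>i$.

Call $k\in I_i$ *steep* if $g_k>\sigma_i/\varepsilon$. By (11), the steep steps have total length at most $\varepsilon D_i$.

Call $k\in I_i$ *late* if $\phi(x_k)-\phi(p_{i+1})\le\tilde\omega(\sigma_i/\varepsilon)$. The late indices form a final segment of $I_i$, along which $\phi$ decreases by at most $\tilde\omega(\sigma_i/\varepsilon)$. Each step decreases $\phi$ by at least $c\sigma_i\delta_k/2$. So the late steps have total length at most $2e_i$.

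If $k\in I_i$ is neither steep nor late, then

$$\phi(x_k)-\phi(p_j)>\tilde\omega(g_k)\ge\omega(g_k)+Ag_k\delta_k .$$

Put $R=\|p_j-x_k\|$. Comparison with (9) shows that $\nu(x_k)\cdot(p_j-x_k)\ge\delta_k-\varepsilon R$. By the last condition in (8),

$$(x_{k+1}-x_k)\cdot(p_j-x_k)\ge\delta_k^2-2\varepsilon\delta_kR .$$

Hence $\|x_{k+1}-p_j\|^2\le R^2+4\varepsilon\delta_kR$, and this step increases the distance to $p_j$ by at most $2\varepsilon\delta_k$. By (11), all such steps together increase it by at most $4\varepsilon D_i$.

A steep or late step increases the distance to $p_j$ by at most its own length. Adding the three contributions proves the claim.

*Step 3: summation.* Lemma 2 gives

$$\sum D_i\le\frac{2AC_n}{c}\Big(\|x_0\|+5\varepsilon\sum D_i+2\sum e_i\Big)+\sum e_i .$$

By the choice of $\varepsilon$, the coefficient of $\sum D_i$ on the right is $1/2$. Using (11), we get

$$\sum_{k<K}\delta_k\le C'\Big(\|x_0\|+\sum e_i\Big),$$

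with $C'$ depending only on $A$, $c$ and $n$. Since $\tilde\omega$ is nondecreasing and $\sigma_{i+1}\le\sigma_i/2$,

$$\sum e_i\le\frac2{c\varepsilon}\sum_i\int_{\sigma_i/\varepsilon}^{2\sigma_i/\varepsilon}\frac{\tilde\omega(s)}{s^2}\,ds\le\frac2{c\varepsilon}\int_0^{2g_0/\varepsilon}\Big(\frac{\omega(s)}{s^2}+AH\Big)ds .$$

As $g_0\le\Lambda\|x_0\|$, the proposition follows. □

We can now prove the main result.

**Theorem 1** *Assume $(\mathbf H_1)$. Let $x(.)$ be a solution of (1) with a cluster point $y$ at which $\phi$ is Ł-convex, with gauge $\omega$. Then $x(.)$ has finite length and converges to $y$. Moreover, there is a constant $C$ such that for all large $t$*

$$\ell\big(x|_{[t,+\infty)}\big)\le C\rho(x(t),y)+C\int_0^{C\rho(x(t),y)}\frac{\omega(s)}{s^2}\,ds. \tag{12}$$

**Proof:** We may assume that $x(.)$ is not constant. By Lemma 1, $\phi(x(t))\ge\phi(y)$ for all $t$. Apply Proposition 2 with $c=1/2$ and $H=1$. Shrink $B$ so that the Riemannian and Euclidean norms differ on it by a factor at most $3/2$.

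Suppose that $x([t_0,t_1])\subset B$. Let $x_k$ be the points of this arc given by a uniform subdivision of $[t_0,t_1]$ with mesh $h$. Uniformly in $k$, as $h\to0$,

$$x_{k+1}-x_k=-h\operatorname{grad}\phi(x_k)+o(h),\qquad\phi(x_k)-\phi(x_{k+1})=hg_k^2+o(h).$$

Since $g$ has a positive minimum on the arc, (8) holds for small $h$. Letting $h\to0$, we see that the Euclidean length of the arc is at most $\Theta(\|x(t_0)\|)$.

By (5), $\Theta(r)\to0$ as $r\to0$. Since $y$ is a cluster point, we can choose $t_0$ so that $\|x(t_0)\|+\Theta(\|x(t_0)\|)$ is less than half the radius of $B$. Then the trajectory cannot leave $B$ after $t_0$, and the length bound holds for all $t_1>t_0$. So $x(.)$ has finite length and converges, necessarily to $y$. The same bound, with any $t\ge t_0$ as initial time, gives (12). □

Proposition 2 applies equally to the explicit scheme.

**Theorem 2** *Assume $(\mathbf H_1)$. Let $\bar h>0$ and $\beta\in(0,1)$, and let $(x_k)$ satisfy*

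$$x_{k+1}=\exp_{x_k}(-h_k\operatorname{grad}\phi(x_k)),\qquad0<h_k\le\bar h,\qquad\phi(x_k)-\phi(x_{k+1})\ge\beta h_k\,g(x_k)^2 .$$

*If a subsequence converges to a critical point $y$ at which $\phi$ is Ł-convex, then $\sum_k\rho(x_k,x_{k+1})<+\infty$ and $x_k\to y$.*

**Proof:** We have $\phi(x_k)\ge\phi(y)$ for all $k$. We may assume that $g_k>0$ for all $k$, since otherwise the sequence is eventually constant. Apply Proposition 2 with $c=\beta/2$ and $H=2\bar h$. For $x_k$ near $y$,

$$x_{k+1}-x_k=-h_k\operatorname{grad}\phi(x_k)+O(h_k^2g_k^2),$$

and $g_k$ is small. So there is a ball $B'\subset B$ centered at $y$ such that $x_k\in B'$ implies both $x_{k+1}\in B$ and (8).

Choose $m$ such that $\|x_m\|+\Theta(\|x_m\|)$ is less than the radius of $B'$. By induction on $K\ge m$, Proposition 2 gives $\sum_{m\le k<K}\delta_k\le\Theta(\|x_m\|)$ and $x_K\in B'$. The result follows. □

**Remark 1** *If $\phi$ is convex and has a minimizer, every trajectory is bounded [15, Proposition 1], so it has a cluster point. This point is critical, hence a minimizer. Theorem 1 and Proposition 1(i) thus give Theorem 4 of [15], with finite length in addition.*

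**Remark 2** *Condition (7) does not involve the metric. When it holds, Theorems 1 and 2 apply to the steepest descent for every complete metric on $M$.*

## 4 Constant index case

In this section $\phi$ is $C^2$. The eigenvalues $\lambda_1(x)\le\dots\le\lambda_n(x)$ of the Riemannian Hessian of $\phi$ are then continuous functions. At a critical point $y$, we consider the two conditions

$$(\mathbf H_2^+)\quad\lambda_i(x)\ge-\kappa\,g(x)\quad\text{for all }x\text{ near }y\text{ and all }i\text{ with }\lambda_i(y)=0,$$

$$(\mathbf H_2^-)\quad\lambda_i(x)\le\kappa\,g(x)\quad\text{for all }x\text{ near }y\text{ and all }i\text{ with }\lambda_i(y)=0,$$

where $\kappa\ge0$ is some constant. Nothing is asked of the eigenvalues that are nonzero at $y$. With $\kappa=0$, condition $(\mathbf H_2^+)$ says exactly that the index of the Hessian is constant near $y$, and $(\mathbf H_2^-)$ says that the number of positive eigenvalues is constant near $y$.

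We start with a Euclidean lemma. Its conclusion is an inequality of the kind that defines Poliquin's primal lower nice functions [18].

**Lemma 3** *Let $f$ be $C^2$ near the closed ball of center $z$ and radius $R$ in $\mathbb R^n$. Suppose that $\nabla^2f\ge-\kappa\|\nabla f\|\,I$ on this ball, with $0\le\kappa R\le1/2$. Then, for $\|w-z\|<R$,*

$$f(w)\ge f(z)+\nabla f(z)\cdot(w-z)-\kappa\|\nabla f(z)\|\,\|w-z\|^2 .$$

**Proof:** Let $z=0$ and $a=\nabla f(0)$. For $\eta>0$, define on the open ball

$$F(w)=f(w)-a\cdot w+\kappa\|a\|\,\|w\|^2+\frac{\eta}{R^2-\|w\|^2}.$$

With $b(w)=2\eta(R^2-\|w\|^2)^{-2}$, we have

$$\nabla F=\nabla f-a+(2\kappa\|a\|+b)\,w,\qquad\nabla^2F\ge\nabla^2f+(2\kappa\|a\|+b)\,I .$$

At a critical point of $F$, the first formula gives $\kappa\|\nabla f\|\le2\kappa\|a\|+b/2$. The second then gives $\nabla^2F\ge(b/2)I$. So all critical points of $F$ are nondegenerate local minimizers.

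The sublevel sets of $F$ are compact and its critical points are isolated. Hence each trajectory of $-\nabla F$ converges to one of them. Their basins of attraction are open and disjoint, and they cover the ball. By connectedness, $F$ has only one critical point, which is therefore its global minimizer. Since $\nabla F(0)=0$, we get $F(w)\ge F(0)$. Now let $\eta\to0$. □

To remove the negative eigenvalues we use a Yosida regularization with a *large* parameter. This device comes from the study of the proximal algorithm without monotonicity by Pennanen [17] and by Iusem, Pennanen and Svaiter [9].

**Proposition 3** *Let $\phi$ be $C^2$, and let $y$ be a critical point at which $(\mathbf H_2^+)$ or $(\mathbf H_2^-)$ holds. Then $\phi$ is Ł-convex at $y$, with a gauge $\omega(s)=Cs^2$. If $(\mathbf H_2^+)$ holds and $\lambda_1(y)\ge0$, then $y$ is a local minimizer.*

**Proof:** Assume $(\mathbf H_2^+)$. Take any smooth chart around $y$, and let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $\nabla^2\phi$. The matrix of the Riemannian Hessian, as a bilinear form, is $\nabla^2\phi+O(g)$. By the min-max principle,

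$$\mu_i=\theta_i\lambda_i+O(g), \tag{13}$$

where $\theta_i(x)$ lies between the extreme eigenvalues of the matrix of the metric. So $\mu_i(y)$ and $\lambda_i(y)$ have the same sign. Moreover there is $\kappa'$ such that $\mu_i\ge-\kappa'\|\nabla\phi\|$ near $y$ whenever $\mu_i(y)=0$.

Choose $\tau\ge0$ such that $1+\tau\mu_i(y)<0$ for every negative $\mu_i(y)$. Then $I+\tau\nabla^2\phi(y)$ is invertible, so

$$\Phi(x)=x+\tau\nabla\phi(x)$$

is a $C^1$ diffeomorphism between neighborhoods of $y$. Define $f$ near $y$ by

$$f(\Phi(x))=\phi(x)+\frac\tau2\|\nabla\phi(x)\|^2 .$$

Differentiation gives $\nabla f(\Phi(x))=\nabla\phi(x)$. Hence $f$ is $C^2$, and

$$\nabla^2f(\Phi(x))=\nabla^2\phi(x)\big(I+\tau\nabla^2\phi(x)\big)^{-1}.$$

This matrix has eigenvalues $\mu_i/(1+\tau\mu_i)$. Near $y$, they are positive if $\mu_i(y)\ne0$, and at least $-2\kappa'\|\nabla\phi(x)\|$ if $\mu_i(y)=0$. Thus $\nabla^2f\ge-2\kappa'\|\nabla f\|\,I$ near $y$.

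For $p,q$ close to $y$ we may therefore apply Lemma 3 with $z=\Phi(p)$ and $w=\Phi(q)$. Expanding, and using that $\Phi$ is Lipschitz near $y$, we obtain

$$\phi(q)\ge\phi(p)+\nabla\phi(p)\cdot(q-p)-\frac\tau2\|\nabla\phi(q)-\nabla\phi(p)\|^2-C\|\nabla\phi(p)\|\,\|q-p\|^2. \tag{14}$$

This implies (7) with $\alpha=1$, so Proposition 1(iii) applies. If $\lambda_1(y)\ge0$ we may take $\tau=0$, and (14) with $p=y$ shows that $y$ is a local minimizer.

If $(\mathbf H_2^-)$ holds, then $-\phi$ satisfies $(\mathbf H_2^+)$. Inequality (14) for $-\phi$, with $p=y$, gives $\phi(x)-\phi(y)\le\frac\tau2\|\nabla\phi(x)\|^2$ for all $x$ near $y$. This implies (6) with $\omega(s)=Cs^2$. □

**Theorem 3** *Assume $(\mathbf H_1)$, with $\phi$ of class $C^2$.*

*(i) Let $x(.)$ be a solution of (1) with a cluster point $y$ at which $(\mathbf H_2^+)$ or $(\mathbf H_2^-)$ holds. This is the case if the index of the Hessian is constant near $y$. Then $x(.)$ converges to $y$, and there is a constant $C$ such that for all large $t$*

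$$\ell\big(x|_{[t,+\infty)}\big)\le C\rho(x(t),y).$$

*(ii) Suppose that $(\mathbf H_2^+)$ holds at every critical point. Then each solution either leaves every compact set for good, or has finite length and converges. The starting points whose solution converges to a point that is not a local minimizer form a set of measure zero.*

**Proof:** Part (i) and the first claim of (ii) follow from Lemma 1, Proposition 3 and Theorem 1.

For the last claim we use the following result [12, Theorem 2]. Let $S:M\to M$ be a $C^1$ map whose differential is everywhere invertible. Then the points whose iterates converge to a fixed point at which $dS$ has an eigenvalue of modulus greater than 1 form a null set.

The time-one map $S$ of (1) satisfies these hypotheses. If a critical point $y$ is not a local minimizer, Proposition 3 gives $\lambda_1(y)<0$. Then $dS(y)$ has the eigenvalue $e^{-\lambda_1(y)}>1$, and the claim follows. □

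## 5 Examples

### Degenerate saddles

Let $(u,v)\in\mathbb R^{n-m}\times\mathbb R^m$ be smooth coordinates centered at a critical point $y$. In each of the two situations below, $\phi$ is Ł-convex at $y$ for every Riemannian metric.

(a) *$\phi$ is $C^2$ and convex in $u$ for each fixed $v$, and $\nabla^2_{vv}\phi(y)$ is negative definite.* The min-max principle gives $\mu_m(y)<0$, and $\mu_{m+1}\ge0$ near $y$. By (13), condition $(\mathbf H_2^+)$ holds.

(b) *$\phi(u,v)=f(u)+\chi(v)$, where $f$ is convex and $\chi$ is analytic with an isolated critical point at $0$.* By Łojasiewicz's inequalities [13], there are $C,\alpha>0$ such that near $0$

$$\|v\|\le C\|\nabla\chi(v)\|^\alpha,\qquad|\chi(v)-\chi(0)|\le C\|\nabla\chi(v)\|^{1+\alpha}.$$

Consequently

$$|\chi(v')-\chi(v)-\nabla\chi(v)\cdot(v'-v)|\le C'\big(\|\nabla\chi(v)\|+\|\nabla\chi(v')\|\big)^{1+\alpha}.$$

Adding the gradient inequality for $f$ gives (7).

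For a specific case, let $f$ be the convex $C^2$ function on $\mathbb R^2$ constructed in [2]. Its set of minimizers is compact with nonempty interior, and the KŁ inequality fails at one of its minimizers, which we take as the origin. Put $\phi(u,v)=f(u)-v^2$ near $y=0\in\mathbb R^3$.

Restriction to $v=0$ shows that $\phi$ fails the KŁ inequality at $y$. It is not quasiconvex near $y$ for any metric, since it has a strict local maximum along the geodesic through $y$ with velocity $\partial_v$. Its Hessian at $y$ has a two-dimensional kernel. So none of the earlier criteria recalled in the introduction applies, and for a general metric equation (1) does not decouple. By Theorem 3, every trajectory that clusters at $y$ has finite length.

### A spiral

The following variant of the example of Palis and de Melo [16] shows the limits of our assumptions. Let $M$ be the flat cylinder $\mathbb R\times(\mathbb R/2\pi\mathbb Z)$ with coordinates $(r,\theta)$. Let $\phi$ be smooth, zero for $r\le0$ and for $r\ge3$, and given for $0<r\le2$ by

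$$\phi=e^{-1/r}\cos\zeta,\qquad\zeta=\theta+\log r. \tag{15}$$

Then $(\mathbf H_1)$ holds.

**Proposition 4** *For the function (15), some solution of (1) has the whole circle $\{r=0\}$ as its set of cluster points. Near this circle, $|\phi|\le4g/\log(1/g)$, where the right side is read as $0$ if $g=0$.*

**Proof:** For $0<r\le1$, equation (1) reads

$$\dot r=-r^{-2}e^{-1/r}(\cos\zeta-r\sin\zeta),\qquad\dot\theta=e^{-1/r}\sin\zeta,$$

and $\dot\zeta=\dot\theta+\dot r/r$. Since $|\dot r|\le g$ and $|\dot\theta|\le g$, we have

$$|\phi|\le(r^2+r)g\le2rg,\qquad e^{-1/r}\le|\phi|+|\dot\theta|\le3g. \tag{16}$$

So there is no critical point with $0<r\le1$. When $g\le1/9$, the second inequality gives $r\le2/\log(1/g)$, and the first then gives the stated bound.

Consider the strip

$$D=\{0<r\le1,\ 0\le\zeta\le\operatorname{arccot}r\},$$

on which $\dot r\le0$. On the side $\zeta=0$ we have $\dot\zeta<0$. On the side $\zeta=\operatorname{arccot}r$ we have $\dot r=0$ and $\dot\zeta>0$. Thus both sides are crossed transversally and outwards.

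On the segment $D\cap\{r=1\}$, the starting points whose solution first exits through one side, or through the other, form two disjoint relatively open sets. Each contains an endpoint. By connectedness, some solution meets neither side. It cannot reach the circle $\{r=0\}$, which consists of rest points, so it stays in $D$ forever.

By Lemma 1 its cluster points are critical. Hence $r(t)\to0$, and the lifted angle $\theta(t)=\zeta(t)-\log r(t)$ tends to $+\infty$. □

This example and Theorem 3 identify the restrictions on the range of the eigenvalues that force convergence. Convexity corresponds to $\Omega=[0,+\infty)$.

**Theorem 4** *For a set $\Omega\subset\mathbb R$, the following are equivalent.*

*(i) $\Omega$ is not a neighborhood of $0$.*

*(ii) For every $M$ and every $C^2$ function $\phi$ satisfying $(\mathbf H_1)$, a solution of (1) has finite length whenever it has a cluster point near which all eigenvalues of the Hessian lie in $\Omega$.*

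*(iii) The same statement holds with "converges" in place of "has finite length".*

**Proof:** Assume (i). Let $U$ be a connected neighborhood of the cluster point $y$ on which the eigenvalues lie in $\Omega$. For each $i$ with $\lambda_i(y)=0$, the set $\lambda_i(U)$ is an interval that contains $0$ and is contained in $\Omega$. By (i), these intervals all lie in $[0,+\infty)$ or all lie in $(-\infty,0]$. So $(\mathbf H_2^+)$ or $(\mathbf H_2^-)$ holds with $\kappa=0$, and Theorem 3 gives (ii).

Statement (ii) implies (iii) by completeness.

Finally, suppose that $\Omega$ is a neighborhood of $0$. The function (15) has a bounded Hessian, so a small positive multiple of it has all its Hessian eigenvalues in $\Omega$. This multiple has the same orbits. By Proposition 4, (iii) fails. □

**Remark 3** *By Proposition 4, the function (15) satisfies (6) at each point of the circle, with $\omega(s)=4s/\log(1/s)$ for small $s$. So condition (5) cannot be weakened to $\omega(s)=o(s)$. For errors $\omega(s)=Cs/\log^\gamma(1/s)$ with arbitrary $C$, Theorem 1 is true exactly when $\gamma>1$.*

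**Remark 4** *Near the circle, the Hessian of (15) is $O(r^{-4}e^{-1/r})$. By (16) it is $O(g^\alpha)$ for every $\alpha\in(0,1)$. So the term $\kappa g$ in $(\mathbf H_2^\pm)$ cannot be replaced by $\kappa g^\alpha$. The determinant of this Hessian is*

$$-e^{-2/r}\big(r^{-4}-2r^{-3}\cos^2\zeta+r^{-2}\sin\zeta\cos\zeta\big),$$

*which is negative for $0<r\le1/4$. Thus $\lambda_1\le0\le\lambda_2$ near the circle. It is therefore not enough that each eigenvalue vanishing at $y$ keeps a sign of its own.*
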